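# A Bregman quasi-Newton strategy with a nearly optimal, nearly dimension-free rate in the maximum norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many function values are needed to solve $n$ nonlinear equations locally, when the Jacobian is Lipschitz-continuous and its condition number in the maximum norm is at most $\kappa$. No symmetry, monotonicity or sparsity is assumed. We present a randomized quasi-Newton method whose secant updates minimize the Bregman distance of a squared $\ell_p$ norm with $p$ close to one. Given bounds for the problem constants, with probability at least $1-\delta$ it reduces the error by the factor $(C\kappa\ln^7(nk/\delta)/k)^{k/2}$ after $k$ evaluations, where $C$ is an absolute constant. Thus the superlinear phase starts after $\kappa$ evaluations, up to logarithmic factors. For $\kappa\ge4$ and $n\ge100(k+1)$, no randomized method can guarantee a factor smaller than $(c\min\{1,\kappa/k\})^{k/2}$, even if it can also multiply by the transposed Jacobian. Through a stabilized system, the upper bound extends to variational problems that satisfy the second-order condition but no constraint qualification.

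**Keywords** Quasi-Newton methods · Bregman distance · Superlinear convergence · Evaluation complexity · Karush–Kuhn–Tucker system

**Mathematics Subject Classification** 65H10 · 65K05 · 90C53 · 90C60

## 1 Introduction

Let $\Phi:\mathbb R^n\to\mathbb R^n$, $n\ge2$, be a smooth mapping that is available only through its values. We are concerned with the number of evaluations needed to solve

$$\Phi(x)=0 \tag{1}$$

from a point near a solution $\bar x$. Karush–Kuhn–Tucker (KKT) systems, including degenerate ones, will be reduced to this form.

The starting point is the work of Fernández [12] on the stabilized sequential quadratic programming method of Wright [24]. He showed that secant updates defined by Bregman projections give local superlinear convergence without constraint qualifications. His examples are the Broyden, PSB and BFGS formulas, and he closes by asking which other Bregman/Legendre functions lead to computable updates. Behind this lies a more basic question: can another function achieve something that the classical updates cannot?

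A main weakness of the known theory is the time that superlinear convergence takes to appear. The classical results [7] are asymptotic. The explicit rates for BFGS [21], for greedy and random Broyden methods [25], and for the online learning method of Jiang and Mokhtari [18] become superlinear only after a number of iterations of order at least $n$, in general. The rate $k^{-k/2}$ for Broyden's method [19] needs an initial matrix that is already close to the Jacobian. But $n$ evaluations are enough to approximate the whole Jacobian by differences.

Under Euclidean hypotheses this weakness cannot be removed. Dereziński, Epperly and Meyer [10] proved that a method without access to the transpose needs $n/2$ products even for an orthogonal linear system. With the transpose, it needs of order $\kappa_2\ln(1/\varepsilon)$ products in high dimension, where $\kappa_2$ is the spectral condition number. Better bounds are known under structural hypotheses, such as sparsity [9, 20], or symmetry together with spectral closeness to a combination of known matrices [17].

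We show that in the maximum norm, a bound $\kappa$ for the condition number is sufficient by itself. For a Lipschitz-continuous Jacobian, we construct a randomized method that satisfies

$$\|x^k-\bar x\|_\infty\le\left(\frac{C\kappa\ln^7(nk/\delta)}{k}\right)^{k/2}\|x^0-\bar x\|_\infty \tag{2}$$

with probability at least $1-\delta$, where $k$ counts all evaluations of $\Phi$ (Theorem 1). The radius of convergence is that of Newton's method, up to an absolute factor. Apart from the constant and the logarithm, (2) is optimal in both $k$ and $\kappa$ when $\kappa\ge4$ and $n\ge100(k+1)$ (Theorem 2). We know of no earlier superlinear bound for general systems whose onset is polylogarithmic in $n$ and which needs no initial approximation of the Jacobian. Note that $\kappa$ can be of order $n\kappa_2$, and then nothing is gained.

The method does not try to approximate the Jacobian in norm. It builds a short list of matrices, each accurate only on the random errors left by its predecessors, and applies the list cyclically. The linear dependence on $\kappa$ comes from alternating two kinds of steps, which correspond to the two updates of Broyden [6]. Up to logarithms, $m$ updates of an approximate Jacobian give a step that keeps the error bounded and reduces the residual to $m^{-1/2}$. Then $m$ updates of an approximate inverse give a step whose error is $\kappa m^{-1/2}$ times that residual. Together they give the factor $\kappa/m$, while our estimate for the second step alone would require $m$ of order $\kappa^2$.

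Several tools are borrowed. The squared $\ell_p$ norm and its logarithmic dependence on the dimension come from online learning [14, 15], as does the averaging of iterates [8]. The first kind of step combines Blackwell's approachability argument [4] with multiplicative weights [13]. Exposing the errors of an iteration by running it on a homogeneous system is familiar from adaptive multigrid [5]. Fitting one predictor per time step appears in [22].

Section 2 describes the method. In Sect. 3 we prove a bounded deterioration property and its probabilistic consequence. Section 4 contains the proof of (2), and Sect. 5 the lower bound. Degenerate variational problems are treated in Sect. 6, and Sect. 7 discusses limitations.

Our notation is as follows. From now on $\|\cdot\|$ is the maximum norm of a vector, or the largest absolute row sum of a matrix. Other $\ell_p$ norms carry a subscript. For a centered random vector $X$ we put $[X]=\max_i\operatorname{sd}(X_i)$, where $\operatorname{sd}$ is the standard deviation. In an expression such as $[TX]$ the matrix $T$ is regarded as fixed. If $Z$ is a standard Gaussian vector, then

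$$[TX]\le\|T\|[X],\qquad \|T\|\le\sqrt n\,[TZ],\qquad [TZ]\le[TX]\ \text{ if }\operatorname{Cov}X\succeq I. \tag{3}$$

For a standard normal variable $\xi$ and a chi-square variable $\chi^2_b$ with $b$ degrees of freedom, we use the Chernoff bounds

$$\mathbb P\big(|\xi|>\sqrt{2q}\big)\le2e^{-q},\qquad \mathbb P\big(\chi_b^2/b\notin[1/4,9/4]\big)\le2e^{-b/5}. \tag{4}$$

We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^q$ with probability at most $e^{-q}$.

## 2 Quasi-Newton strategy

We assume that $\Phi(\bar x)=0$ and that constants $\kappa\ge1$ and $r>0$ are known such that

$$\|\Phi'(x)\|\le1,\qquad\|\Phi'(x)^{-1}\|\le\kappa,\qquad\|\Phi'(x)-\Phi'(x')\|\le\frac{\|x-x'\|}{\kappa r} \tag{A}$$

for all $x,x'$ within distance $r$ of $\bar x$.

This is a normalization of the usual hypotheses. Indeed, let $\Phi'(\bar x)$ be nonsingular and let $\Phi'$ be $\beta$-Lipschitz. After dividing $\Phi$ by $\frac32\|\Phi'(\bar x)\|$, condition (A) holds with $\kappa=3\|\Phi'(\bar x)\|\|\Phi'(\bar x)^{-1}\|$ and $r=1/(2\beta\|\Phi'(\bar x)^{-1}\|)$.

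The construction depends on two integers $q$ and $m$ such that

$$q\ge2+\ln n,\qquad m\ge8\cdot10^5\kappa q^2. \tag{5}$$

In particular $q\ge3$. We set

$$\theta=\frac{2\cdot10^5\kappa q^2}{m}\le\frac14,\qquad\Theta=nm,\qquad\omega=\Theta^{-5}.$$

Let $A$ be a matrix with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. An *approximate product* is a rule that returns, for each $s$, a vector $\hat A(s)$ with

$$\|\hat A(s)-As\|\le\omega\|s\|. \tag{6}$$

The answer may depend on the past, but not on future random draws. If $\|x-\bar x\|\le r/2$ and $A=\Phi'(x)$, then (A) shows that (6) holds for

$$\hat A(s)=\frac{\Phi(x+hs)-\Phi(x)}{h},\qquad h=\frac{\omega r}{\|s\|},\qquad \hat A(0)=0. \tag{7}$$

Once $\Phi(x)$ is known, each such product costs one evaluation.

### 2.1 Updating the matrices

Let $p=q/(q-1)$ and $\psi(u)=\frac12\|u\|_p^2$. Its conjugate is $\psi^*=\frac12\|\cdot\|_q^2$. For a matrix $N$, let $\varphi(N)$ be the sum of the values of $\psi$ at the rows of $N$. This is a Legendre function, and both $\varphi$ and $\varphi^*$ are finite everywhere. Hence it is a Bregman/Legendre function in the sense of [3], as required in [12]. With $D_\varphi(N',N)=\varphi(N')-\varphi(N)-\langle\varphi'(N),N'-N\rangle$, define

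$$\mathcal U(N;z,a)=\operatorname{argmin}\{D_\varphi(N',N)\mid N'z=a\}, \tag{8}$$

and put $\mathcal U(N;0,a)=N$.

The problem separates by rows. The $i$th row $u$ is replaced by $(\psi^*)'(\psi'(u)+\lambda_iz)$, where $\lambda_i$ solves the monotone scalar equation

$$\langle(\psi^*)'(\psi'(u)+\lambda_iz),z\rangle=a_i.$$

So (8) is a rank-one correction of $\varphi'(N)$. For $q=2$ it would be Broyden's formula.

### 2.2 Training

A *double step* for $\Phi$ with a pair of matrices $(S,H)$ maps $x$ to $x^{++}$, where

$$x^+=x-S\Phi(x),\qquad x^{++}=x^+-H\Phi(x^+). \tag{9}$$

The *training* builds pairs $(S_1,H_1),\dots,(S_q,H_q)$ in $q$ stages. A *sweep* consists of the $q$ corresponding double steps, in this order, and costs $2q$ evaluations.

Let $\hat T_j$ denote the double step with $(S_j,H_j)$ and with $\hat A$ in place of $\Phi$. To draw a *sample* at stage $l$, we take new independent standard Gaussian vectors $Z^1,\dots,Z^l$, compute

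$$s^1=Z^1,\qquad s^{j+1}=\theta^{-1}\hat T_j(s^j)+Z^{j+1}\quad(1\le j<l), \tag{10}$$

and return $(s,y)=(s^l,\hat A(s^l))$. Stage $l$ consists of the following two procedures, in which

$$D=4000\,q\sqrt m,\qquad\alpha=\frac1{126D\sqrt m}.$$

**Procedure D** (direct updates). Set $M_0=Q_0=0$ and $w_0=(1,\dots,1)$. For $t=1,\dots,m$:

1. Let $G_t=M_{t-1}^\top\operatorname{diag}(w_{t-1})Q_{t-1}$. Draw $5q$ samples, and let $\rho_j$ be the root mean square of $(G_ty)_j$ over them. The $j$th row of $P_t$ is $4/\rho_j$ times the $j$th row of $G_t$, or zero if $\rho_j=0$.
2. Set $Q_t=Q_{t-1}+I-M_{t-1}P_t$.
3. Draw a sample $(s,y)$ and set, for each $i$,
$$w_{t,i}=w_{t-1,i}\exp\big(\alpha\,(Q_{t-1}y)_i\,(M_{t-1}(s-P_ty))_i\big).$$
4. Draw another sample $(s',y')$. Set $z_t=s'+P_ty$ and $M_t=\mathcal U(M_{t-1};z_t,\hat A(z_t))$.

Return $S_l=\frac1m\sum_{t=1}^mP_t$.

**Procedure I** (inverse updates). Set $N_0=0$. For $t=1,\dots,m$, draw a sample $(s,y)$ and set

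$$s^+=s-S_ly,\qquad y^+=\hat A(s^+),\qquad N_t=\mathcal U(N_{t-1};y^+,s^+).$$

Return $H_l=\frac1m\sum_{t=1}^mN_{t-1}$.

In Procedure D, the vector $Q_ty$ is the sum of the residuals that the matrices $M_0,\dots,M_{t-1}$ predict for the trial steps $P_1y,\dots,P_ty$. Each new trial step has bounded size and is chosen to oppose this sum. The weights make this work in all coordinates at once.

### 2.3 The method

Fix $\delta\in(0,1/2]$. To *train at $x$* means to carry out the training with the products (7). A *run with budget $k$* from a point $x$ uses

$$q=\lceil3\ln(nk/\delta)\rceil,\qquad m=\lfloor k/(13q^5)\rfloor.$$

If (5) fails, the run leaves $x$ unchanged. Otherwise it has two phases.

1. Repeat the following $J=1+\lceil\log_2\log_2(1/\omega)\rceil$ times. Train at $x$. Starting from $d=0$, perform three sweeps for the mapping
$$\Xi(d)=\Phi(x)+\frac{\Phi(x+hd)-\Phi(x)}h,\qquad h=\frac{\omega}{2\Theta}. \tag{11}$$
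Replace $x$ by $x+d$.
2. Train at $x$. Perform sweeps for $\Phi$ until the budget is exhausted, replacing $x$ by the end point of each completed sweep.

The method starts at $x^0$ and performs consecutive runs with budgets $2,4,8,\dots$. Every run is charged its full budget. We write $x^k$ for the current point after $k$ evaluations have been charged.

## 3 Accuracy of the updates

The first result is a bounded deterioration property, applied to each row separately.

**Lemma 1** *Let $\|N\|\le R$, and let $(z_t,a_t)$, $t=1,\dots,m$, satisfy*

$$\|a_t-Nz_t\|\le\frac{R}{22m}\|z_t\|. \tag{12}$$

*Set $N_0=0$ and $N_t=\mathcal U(N_{t-1};z_t,a_t)$. Then, for all $t\le m$ and all $i$,*

$$\|N_t\|\le7R,\qquad\sum_{\tau\le t}\big((N-N_{\tau-1})z_\tau\big)_i^2\le37qR^2\max_{\tau\le t}\|z_\tau\|^2.$$

*Proof* We have $\|\psi'(u)\|_q=\|u\|_p$ and $\langle\psi'(u),u\rangle=\|u\|_p^2$. Moreover, $\psi$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (see [2]). Hence

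$$D_\psi(v,u)\ge\tfrac12(\|v\|_p-\|u\|_p)^2,\qquad D_\psi(v,u)\ge\frac{\|v-u\|_p^2}{2q}. \tag{13}$$

Since $n^{1/q}\le e$, we also have $\|u\|_1\le e\|u\|_p$ and $\|z\|\le\|z\|_q\le e\|z\|$.

Let $c$ and $u_t$ be the $i$th rows of $N$ and $N_t$, and put $\zeta=R/(22m)$. By (12), the set $\{u\mid\langle u,z_t\rangle=a_{t,i}\}$ contains a point $c_t$ with $\|c_t-c\|_p\le\zeta$. As $\|c\|_p\le R$ and $\|c_t\|_p\le2R$,

$$|D_\psi(c_t,u)-D_\psi(c,u)|\le(2R+\|u\|_p)\zeta\quad\text{for all }u. \tag{14}$$

We claim that

$$D_\psi(c,u_t)+\sum_{\tau\le t}D_\psi(u_\tau,u_{\tau-1})\le\tfrac12R^2+11tR\zeta\le R^2. \tag{15}$$

By (13), this inequality implies $\|u_t\|_p\le(1+\sqrt2)R$. It is true for $t=0$. If it holds for $t-1$, the Pythagorean identity for Bregman projections and (14) give

$$D_\psi(c_t,u_t)+D_\psi(u_t,u_{t-1})=D_\psi(c_t,u_{t-1})\le D_\psi(c,u_{t-1})+5R\zeta\le2R^2.$$

Then $\|u_t\|_p\le4R$ by (13), and so $D_\psi(c,u_t)\le D_\psi(c_t,u_t)+6R\zeta$. This proves (15).

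Consequently $\|u_t\|_1\le e(1+\sqrt2)R\le7R$ and $\sum_\tau\|u_\tau-u_{\tau-1}\|_p^2\le2qR^2$. Since $\langle u_\tau,z_\tau\rangle=\langle c_\tau,z_\tau\rangle$,

$$|\langle c-u_{\tau-1},z_\tau\rangle|\le e\,(\|u_\tau-u_{\tau-1}\|_p+\zeta)\|z_\tau\|.$$

We conclude by squaring and adding, because $e^2(4qR^2+2m\zeta^2)\le37qR^2$. $\square$

For nearly Gaussian directions, the observed errors control the expected ones.

**Lemma 2** *In the setting of Lemma 1, let $(z_t,a_t)$ and $Z_t$ be adapted to a filtration $\{\mathcal F_t\}$. Suppose that $Z_t$ is centered Gaussian given $\mathcal F_{t-1}$, and compute its standard deviations conditionally on $\mathcal F_{t-1}$. Fix $\gamma>0$. Outside an event of probability at most $3mne^{-q}$, the following implication holds. If $[Z_t]\le\gamma$ and $\|z_t-Z_t\|\le\gamma/\sqrt m$ for all $t$, then*

$$\sum_{t=1}^m\operatorname{sd}\big((N-N_{t-1})Z_t\big)_i\le30R\gamma q\sqrt m\quad\text{for all }i.$$

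*Proof* Replace $Z_t$ by zero whenever $[Z_t]>\gamma$. This is a predictable change, and it does not affect the implication. Fix $i$, let $b_t=((N-N_{t-1})Z_t)_i$, and let $\sigma_t$ be its conditional standard deviation. By Lemma 1, $\sigma_t\le\bar\sigma:=8R\gamma$. Since $\ln(1+2v)\ge v$ on $[0,1]$,

$$\mathbb E\big(e^{-b_t^2/\bar\sigma^2}\mid\mathcal F_{t-1}\big)=(1+2\sigma_t^2/\bar\sigma^2)^{-1/2}\le e^{-\sigma_t^2/(2\bar\sigma^2)}.$$

By Ville's inequality and (4), outside an event of probability $(n+2mn)e^{-q}$ we have

$$\sum_t\sigma_t^2\le2\sum_tb_t^2+2q\bar\sigma^2\ \text{ for all }i,\qquad\|Z_t\|\le\gamma\sqrt{2q}\ \text{ for all }t.$$

Under the hypothesis of the implication it follows that $\|z_t\|^2\le4q\gamma^2$. Also, $b_t$ differs from $((N-N_{t-1})z_t)_i$ by at most $\bar\sigma/\sqrt m$. Lemma 1 now gives $\sum_tb_t^2\le(296q^2+128)R^2\gamma^2$, and therefore $\sum_t\sigma_t^2\le900q^2R^2\gamma^2$. The Cauchy–Schwarz inequality completes the proof. $\square$

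## 4 Convergence of the sequence

In Sects. 4.1 and 4.2 we fix $A$, an approximate product (6), and parameters satisfying (5).

### 4.1 Propagation of errors

With exact products, $\hat T_l$ would be the matrix $T_l=(I-H_lA)(I-S_lA)$, and (10) would become

$$X^1=Z^1,\qquad X^{l+1}=\theta^{-1}T_lX^l+Z^{l+1}. \tag{16}$$

For given matrices, $X^l$ is a centered Gaussian vector with $\operatorname{Cov}X^l\succeq I$. We say that stage $l$ is *successful* if

$$[S_lAX^l]\le16,\qquad\|H_l\|\le7\kappa,\qquad[T_lX^l]\le\theta. \tag{17}$$

The last condition does not make $\|T_l\|$ small. It does control products of consecutive matrices, as we now show. Put $T_{j,i}=\theta^{i-j}T_{j-1}\cdots T_i$ for $i<j$, and $T_{j,j}=I$.

**Lemma 3** *Let $1\le l\le q+1$, and suppose that the stages before $l$ are successful.*

(i) *We have $[X^j]\le2$ and $\|T_{j,i}\|\le2\sqrt n$ for $i\le j\le l$.*

(ii) *Let $s^j$ and $X^j$ be computed from (10) and (16) with the same arbitrary vectors $Z^1,\dots,Z^l$. Then*
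$$\max_{j\le l}\|s^j-X^j\|\le\frac1{n\Theta^3}\max_{j\le l}\|X^j\|.$$
*For $j<l$, the intermediate point of the double step from $s^j$ has norm at most $18\sqrt n\|s^j\|$.*

*Proof* The bound $[X^j]\le2$ follows from (16) and (17). Since $X^j=\sum_{i\le j}T_{j,i}Z^i$ has independent terms, $[T_{j,i}Z^i]\le2$. Now (3) gives (i).

By (3) and (17), $\|S_jA\|\le16\sqrt n$ and $\|S_j\|\le16\sqrt n\kappa$. Thus $s^+=s-S_j\hat A(s)$ satisfies $\|s^+\|\le18\sqrt n\|s\|$. From the identity

$$\hat T_j(s)-T_js=-(I-H_jA)S_j(\hat A(s)-As)-H_j(\hat A(s^+)-As^+)$$

we obtain $\|\hat T_j(s)-T_js\|\le254\sqrt n\kappa^2\omega\|s\|$. Moreover,

$$s^j-X^j=\theta^{-1}\sum_{i<j}T_{j,i+1}\big(\hat T_i(s^i)-T_is^i\big).$$

Hence $\|s^j-X^j\|\le\eta\max_{i<j}\|s^i\|$, where

$$\eta=\frac{508\,nq\kappa^2\omega}{\theta}\le\frac{nm^2\omega}{2}=\frac1{2n\Theta^3}.$$

By induction, $\|s^j\|\le2\max_i\|X^i\|$ for all $j$, and (ii) follows. $\square$

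Each sample $(s,y)$ at stage $l$ has an *ideal copy* $X'$, obtained by using its Gaussian vectors in (16). The ideal copy has the distribution of $X^l$, conditionally on everything that precedes the sample. We call the sample *accurate* if, for every linear form $f$ and with $\sigma_f=\operatorname{sd}f(X^l)$,

$$|f(X')|\le\sqrt\Theta\,\sigma_f,\qquad|f(s-X')|\le\Theta^{-2}\sigma_f,\qquad|f(A^{-1}y-X')|\le\Theta^{-2}\sigma_f. \tag{18}$$

**Lemma 4** *If the stages before $l\le q$ are successful, then a sample at stage $l$ is accurate with probability at least $1-2nqe^{-q}$.*

*Proof* With the stated probability, all entries of $Z^1,\dots,Z^l$ are bounded by $\sqrt{2q}$. Their sum of squares is then at most $2nq^2\le\Theta$. By the Cauchy–Schwarz inequality, this gives the first bound in (18), and also $\|X^j\|\le2\sqrt\Theta$ for $j\le l$. Lemma 3 and (6) yield

$$\|s-X'\|\le2n^{-1}\Theta^{-5/2},\qquad\|A^{-1}y-s\|\le\kappa\omega\|s\|\le4\kappa\Theta^{-9/2}.$$

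Since $\operatorname{Cov}X^l\succeq I$, we have $|f(v)|\le\sqrt n\|v\|\sigma_f$ for every $v$. The other two bounds follow. $\square$

### 4.2 Success of the training

The next proposition is the main step. Its estimates do not involve $\kappa$.

**Proposition 1** *Suppose that the stages before $l\le q$ are successful, and let $X=X^l$ and $Y=AX$. Outside an event of probability at most $6mne^{-q}$, if all samples in Procedure D are accurate, then*

$$[S_lY]\le16,\qquad[Y-AS_lY]\le\frac{4540\,q}{\sqrt m}. \tag{19}$$

*Proof* We have $[X]\le2$ and $[Y]\le2$. Lemma 1 applies to $\{M_t\}$ with $N=A$ and $R=1$, so that $\|M_t\|\le7$ always. Let $\mathcal F_{t-1}$ contain everything up to and including Step 2 of round $t$, and let $\mathcal F_m$ contain the whole procedure. Denote by $X'$ and $X''$ the ideal copies in Steps 3 and 4.

*The trial steps.* Let $\sigma_j=\operatorname{sd}(G_tY)_j$. By (4), outside an event of probability $2mne^{-q}$, the root mean square of $(G_tY)_j$ over the ideal copies in Step 1 lies in $[\sigma_j/2,3\sigma_j/2]$ for all $t$ and $j$. For accurate samples this implies

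$$\sigma_j/4\le\rho_j\le2\sigma_j\quad\text{for all }j. \tag{20}$$

Condition (20) gives $[P_tY]\le16$, which proves the first part of (19). It also gives

$$\mathbb E\,(G_tY)_j(P_tY)_j\ge2\sigma_j\ge\mathbb E\,(G_tY)_jX_j,$$

where the expectations are over $X$ only. Adding over $j$ and using the definition of $G_t$, we obtain

$$\sum_iw_{t-1,i}\;\mathbb E\,(Q_{t-1}Y)_i\big(M_{t-1}(X-P_tY)\big)_i\le0. \tag{21}$$

*The secant errors.* Let $Z_t=X''+P_tAX'$. Under (18) and (20) we have $[Z_t]\le18$ and $\|z_t-Z_t\|\le18\Theta^{-2}$. Apply Lemma 2 with $\gamma=18$, discarding an event of probability $3mne^{-q}$. The two terms of $Z_t$ are independent, so the resulting bound holds for each of them. That is, for all $i$,

$$\begin{aligned}
\sum_t\operatorname{sd}\big((A-M_{t-1})X\big)_i&\le540q\sqrt m,\\
\sum_t\operatorname{sd}\big((A-M_{t-1})P_tY\big)_i&\le540q\sqrt m.
\end{aligned} \tag{22}$$

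*The weights.* Call round $t$ *regular* if (20) holds and $[Q_{t-1}Y]\le D$. This event belongs to $\mathcal F_{t-1}$. In a regular round put

$$U_t=Q_{t-1}AX',\qquad V_t=M_{t-1}(X'-P_tAX').$$

In other rounds put $U_t=V_t=0$. Then $[U_t]\le D$ and $[V_t]\le126$. Let $\ell_{t,i}=\mathbb E(U_{t,i}V_{t,i}\mid\mathcal F_{t-1})$.

Given $\mathcal F_{t-1}$, we can write $\alpha U_{t,i}V_{t,i}=a\xi\xi'$, where $|a|\le m^{-1/2}\le1/4$ and $\xi,\xi'$ are standard normal, possibly correlated. Since $\mathbb E|\xi\xi'|^j\le\mathbb E\xi^{2j}\le2^jj!$, expansion of the exponential gives

$$\mathbb E\big(e^{\pm\alpha U_{t,i}V_{t,i}}\mid\mathcal F_{t-1}\big)\le1\pm\alpha\ell_{t,i}+8/m. \tag{23}$$

Define

$$K_t=\frac{\sum_iw_{t-1,i}\,e^{\alpha U_{t,i}V_{t,i}}}{\sum_iw_{t-1,i}}.$$

By (21) and (23), $\mathbb E(K_t\mid\mathcal F_{t-1})\le e^{8/m}$. We apply Ville's inequality to this bound, and to (23) with the minus sign. Outside an event of probability $(n+1)e^{-q}$, for all $t$ and $i$,

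$$\prod_{\tau\le t}K_\tau\le e^{q+8},\qquad\alpha\sum_{\tau\le t}\ell_{\tau,i}\le\alpha\sum_{\tau\le t}U_{\tau,i}V_{\tau,i}+q+8. \tag{24}$$

The discarded events have total probability at most $6mne^{-q}$. Assume from now on that none of them occurs and that all samples are accurate.

*All rounds are regular.* The first round is regular because $Q_0=0$. Suppose that rounds $1,\dots,t$ are regular. By (18), in each of them the exponent used in Step 3 differs from $\alpha U_{\tau,i}V_{\tau,i}$ by at most $3\Theta^{-3/2}m^{-1/2}\le1/m$. Therefore

$$\alpha\sum_{\tau\le t}U_{\tau,i}V_{\tau,i}\le1+\ln w_{t,i}\le1+\ln\Big(en\prod_{\tau\le t}K_\tau\Big).$$

Together with (24), this gives $\alpha\sum_{\tau\le t}\ell_{\tau,i}\le3q+16\le9q$. Equivalently,

$$\sum_{\tau\le t}\ell_{\tau,i}\le1134\,qD\sqrt m. \tag{25}$$

On the other hand,

$$Q_\tau Y-Q_{\tau-1}Y=Y-M_{\tau-1}P_\tau Y=M_{\tau-1}(X-P_\tau Y)+(A-M_{\tau-1})X.$$

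The middle expression shows that the entries of this increment have standard deviation at most $114$. Expanding the square and using (22) and (25), we get

$$\begin{aligned}
\mathbb E\,(Q_tY)_i^2&\le2\sum_{\tau\le t}\ell_{\tau,i}+2D\sum_{\tau\le t}\operatorname{sd}\big((A-M_{\tau-1})X\big)_i+114^2m\\
&\le3348\,qD\sqrt m+114^2m\le D^2.
\end{aligned}$$

By induction, all rounds are regular and $[Q_mY]\le D$. Finally,

$$Y-AS_lY=\frac1m\Big(Q_mY-\sum_t(A-M_{t-1})P_tY\Big),$$

and the second part of (19) follows from (22). $\square$

**Proposition 2** *The training uses at most $12mq^3$ approximate products. With probability at least $1-13mnq^3e^{-q}$, all its stages are successful.*

*Proof* A stage draws $m(5q+3)\le6mq$ samples, each costing at most $2q-1$ products, and it makes $2m$ further products. This gives the count.

Suppose that the stages before $l$ are successful. Since $\kappa\omega\le1/2$, the pairs in Procedure I satisfy $\|s^+\|\le2\kappa\|y^+\|$. Hence

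$$\|s^+-A^{-1}y^+\|\le2\kappa^2\omega\|y^+\|\le\frac{\kappa}{22m}\|y^+\|.$$

Thus Lemma 1 applies with $N=A^{-1}$ and $R=\kappa$, and $\|H_l\|\le7\kappa$.

Assume (19), and put $X^+=(I-S_lA)X^l$ and $\gamma=4540q/\sqrt m$. Then $[X^+]\le18$ and $[AX^+]\le\gamma$. For an accurate sample with ideal copy $X'$, (18) and (6) give

$$\|y^+-A(I-S_lA)X'\|\le18\Theta^{-2}+19\omega\sqrt\Theta\le\gamma/\sqrt m.$$

Moreover,

$$T_lX^l=(A^{-1}-H_l)AX^+=\frac1m\sum_t(A^{-1}-N_{t-1})AX^+.$$

By Lemma 2, if all samples are accurate, then outside an event of probability $3mne^{-q}$,

$$[T_lX^l]\le\frac{30\kappa\gamma q}{\sqrt m}=\frac{136200\,\kappa q^2}{m}\le\theta.$$

Taking Lemma 4 and Proposition 1 into account, stage $l$ fails with conditional probability at most $(12q^2+9)mne^{-q}\le13mnq^2e^{-q}$. It remains to add over $l$. $\square$

The training is random, but after it succeeds the sweeps contract every small error. They can therefore be repeated without further training.

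**Corollary 1** *Suppose that all stages are successful. Let a mapping $\Xi$, a point $d^*$ and $\varrho\ge0$ satisfy*

$$\|\Xi(d)-A(d-d^*)\|\le\omega\|d-d^*\|\quad\text{whenever }\|d-d^*\|\le\Theta\varrho.$$

*Then a sweep for $\Xi$ that starts within distance $\varrho$ of $d^*$ multiplies the distance to $d^*$ by at most $(2\theta)^q$.*

*Proof* Temporarily redefine $\Xi(d)=A(d-d^*)$ outside the given ball. Let $d^1,\dots,d^{q+1}$ be the starting point and the end points of the double steps. The vectors $s^j=\theta^{1-j}(d^j-d^*)$ satisfy (10), with products obeying (6), with $Z^1=d^1-d^*$, and with $Z^j=0$ for $j>1$.

By Lemma 3, $\|s^j\|\le4\sqrt n\|d^1-d^*\|$. All points of the sweep, including the intermediate ones, lie within distance $72n\varrho\le\Theta\varrho$ of $d^*$. So the redefinition has no effect. The result follows from $4\sqrt n\le2^q$. $\square$

### 4.3 Convergence result

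**Theorem 1** *There is an absolute constant $C$ with the following property. Suppose that (A) holds, $\|x^0-\bar x\|\le r/2$ and $0<\delta\le1/2$. Then, with probability at least $1-\delta$, the method of Sect. 2.3 satisfies*

$$\|x^k-\bar x\|\le\min\left\{1,\left(\frac{C\kappa\ln^7(nk/\delta)}k\right)^{k/2}\right\}\|x^0-\bar x\|\quad\text{for all }k\ge1.$$

*The point $x^k$ is computed with at most $k$ evaluations of $\Phi$ and no derivatives.*

*Proof* Consider first one run with budget $k$ for which (5) holds, started within distance $r/2$ of $\bar x$. Then $q>40$ and $J+1\le3+\log_2(2.5q)\le q$. By Proposition 2, the trainings, the first phase and one incomplete sweep together cost at most

$$q(12mq^3+6q+1)+2q\le13mq^4\le k/q \tag{26}$$

evaluations. We shall see that the distance from $x$ to $\bar x$ does not increase while the trainings succeed. Hence Proposition 2 applies to each of them in turn, and the probability of a failure is at most $13mnq^4e^{-q}\le nke^{-q}\le\delta/k$. Assume that there is no failure.

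Consider a repetition in the first phase. Let $A=\Phi'(x)$ and $\varepsilon=\|x-\bar x\|/r\le1/2$. By (A), the Newton step $d_N=-A^{-1}\Phi(x)$ satisfies

$$\|x+d_N-\bar x\|\le\varepsilon^2r/2,\qquad\|d_N\|\le5\varepsilon r/4.$$

For $\|d\|\le2\Theta r$, the mapping (11) satisfies $\|\Xi'(d)-A\|\le\omega/\kappa$. On this ball, $d\mapsto d-A^{-1}\Xi(d)$ is thus $\omega$-Lipschitz, and it maps $0$ to $d_N$. By the contraction principle, $\Xi$ has a zero $d^*$ with

$$\|d^*\|\le2\varepsilon r,\qquad\|d^*-d_N\|\le\omega\|d^*\|.$$

Corollary 1 applies with $\varrho=\|d^*\|$. Since $2^{-3q}\le(nk)^{-5}\le\omega$, three sweeps produce $d$ with $\|d-d^*\|\le\omega\|d^*\|$. So the new value of $\varepsilon$ is at most

$$\varepsilon^2/2+4\omega\varepsilon\le\max\{\varepsilon^2,8\omega\varepsilon\}.$$

It follows that $\varepsilon\le8\omega$ after $J-1$ repetitions, and $\varepsilon\le64\omega^2$ after $J$ repetitions.

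In the second phase, let $A$ and $\varepsilon$ refer to the point of training. If $\|z-\bar x\|\le\Theta\varepsilon r$, then $\|\Phi'(z)-A\|\le2\Theta\varepsilon\le\omega$. By Corollary 1 with $\Xi=\Phi$ and $d^*=\bar x$, every sweep multiplies the error by at most $(2\theta)^q$.

By (26), the first $j$ evaluations of the run therefore multiply the error by at most $\min\{1,(2\theta)^{(j-k/q)/2}\}$. Put

$$E_k=2\cdot10^7\kappa\lceil3\ln(nk/\delta)\rceil^7.$$

We have $1/k\le2\theta\le E_k/k$ and $q\ge\ln k$. Hence the factor is at most

$$\min\big\{1,\ e^k(E_k/k)^{j/2}\big\}. \tag{27}$$

This bound also holds for a run in which (5) fails, because then $E_k\ge k$.

We now combine the runs with budgets $k_i=2^i$. Their failure probabilities add up to at most $\delta$. Suppose that $k$ evaluations have been charged in total, $j_i$ of them to run $i$. The runs that have started satisfy $k_i\le2k$. For them,

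$$\sum_ik_i\le4k,\qquad\sum_ij_i\ln\frac{2k}{k_i}\le\sum_i\sqrt{2kk_i}\le7k.$$

The product of the factors (27) is thus at most $\min\{1,(e^{15}E_{2k}/k)^{k/2}\}$, which proves the theorem. $\square$

**Remark 1** In particular, the relative error $\varepsilon$ is reached with $O(\kappa\ln^7(n\kappa/\delta)+\ln(1/\varepsilon))$ evaluations. The condition number and the accuracy enter additively. For an affine mapping one can take $r=2\kappa\|\Phi(x^0)\|$, so the result is global.

## 5 Optimality of the rate

We first note that the classical updates do not have this behavior.

*Example 1* Let $\Phi_1(x)=\frac23(x_1-1)$ and $\Phi_i(x)=\frac23(x_i-\frac12x_{i-1})$ for $i>1$. Then (A) holds with $\kappa=3$, and $\bar x_i=2^{1-i}$. Start either of Broyden's methods at $0$, with a multiple of the identity as initial matrix. By induction, as long as the method is defined, its $k$th iterate is supported on the first $k$ coordinates. Its error is therefore at least $2^{-k}$ for every $k<n$.

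The next bound applies to all methods. Its proof uses the familiar fact that the unobserved part of a Gaussian matrix remains Gaussian; see [10, 23] for this technique.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge4$, $k\ge1$ and $n\ge100(k+1)$. Consider a randomized method that starts at $0$, makes at most $k$ evaluations of $\Phi$ and at most $k$ products with the transposed Jacobian, and returns $\hat x$. Then there is an affine $\Phi$, satisfying (A) with $r=4$ and $0<\|\bar x\|\le2$, such that*

$$\|\hat x-\bar x\|\ge\big(c\min\{1,\kappa/k\}\big)^{k/2}\|\bar x\|$$

*with probability at least $3/4$.*

*Proof* Let $d=100(k+1)$ and $\varepsilon=\min\{1/6,\sqrt\kappa/(12\sqrt d)\}$. Let $\Gamma\in\mathbb R^{d\times d}$ have independent $N(0,1/d)$ entries. Put $A=I+\varepsilon\Gamma$, and let $b$ be the first coordinate vector of $\mathbb R^d$. For $x=(x',x'')\in\mathbb R^d\times\mathbb R^{n-d}$ define

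$$\Phi(x)=\frac{(Ax'-b,\ x'')}{1+3\varepsilon\sqrt d}.$$

By the standard bound for the norm of a Gaussian matrix, $\|\Gamma\|_2\le3$ with probability at least $1-e^{-d/2}$. On this event,

$$\|A-I\|_2\le3\varepsilon\le\tfrac12,\qquad\|A^{-1}-I\|_2\le6\varepsilon,\qquad\|\bar x\|\le2.$$

For $d\times d$ matrices we have $\|\cdot\|\le\sqrt d\,\|\cdot\|_2$. Hence $\|\Phi'\|\le1$ and

$$\|(\Phi')^{-1}\|\le(1+\sqrt\kappa/4)(1+\sqrt\kappa/2)\le\kappa.$$

So (A) holds on this event.

Regard the output as one more evaluation. By giving the method extra information if necessary, we may assume that the evaluations reveal $\Gamma v_1,\dots,\Gamma v_{k+1}$ for adaptively chosen orthonormal vectors, whose span contains $\hat x'$. Let

$$\mathcal E_j=\operatorname{span}\{Av_1,\dots,Av_j\},\qquad\varrho_j=\operatorname{dist}(b,\mathcal E_j),$$

where distances are Euclidean. Then $\varrho_0=1$. Project $b$ and $Av_{j+1}$ onto $\mathcal E_j^\perp$, and compute the area of their parallelogram in two ways. This gives

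$$\varrho_{j+1}\operatorname{dist}(Av_{j+1},\mathcal E_j)=\varrho_j\operatorname{dist}(Av_{j+1},\mathcal E_j+\mathbb Rb). \tag{28}$$

Let $\mathcal W$ be the span of the vectors to which $\Gamma^\top$ has been applied before the query $v_{j+1}$. The subspace $(\mathcal E_j+\mathbb Rb+\mathcal W)^\perp$ has dimension $d'\ge d/2$. Conditionally on the past, the projection of $Av_{j+1}$ onto it is Gaussian with covariance $(\varepsilon^2/d)I$. A translation cannot increase the centered Gaussian measure of a ball around the origin [1]. Hence, by (4),

$$\mathbb P\big(\operatorname{dist}(Av_{j+1},\mathcal E_j+\mathbb Rb)<\varepsilon/4\big)\le2e^{-d/10}.$$

Since $e^{-d/2}+2(k+1)e^{-d/10}<1/4$, with probability at least $3/4$ we have $\|\Gamma\|_2\le3$ and all these distances are at least $\varepsilon/4$. Then $\|A\|_2\le3/2$, and (28) gives $\varrho_{k+1}\ge(\varepsilon/6)^{k+1}$. As $\|A\hat x'-b\|_2\ge\varrho_{k+1}$,

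$$\frac{\|\hat x-\bar x\|}{\|\bar x\|}\ge\frac{(\varepsilon/6)^{k+1}}{3\sqrt d}\ge\frac{(\varepsilon/6)^k}{108\,d},$$

where we used $\varepsilon\ge1/(6\sqrt d)$. Since $d\le200k$, this has the asserted form. By Fubini's theorem, there is a fixed $\Gamma$ with $\|\Gamma\|_2\le3$ for which the inequality holds with probability at least $3/4$ over the randomness of the method. $\square$

## 6 Degenerate variational problems

We return to the setting of [12]. Let $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^{n'}$ be such that $F'$ and $g''$ are locally Lipschitz-continuous. The KKT system of the variational problem for $F$ on $\{x\mid g(x)\le0\}$ is

$$\Psi(x,\mu):=F(x)+g'(x)^\top\mu=0,\qquad0\le\mu\perp g(x)\le0. \tag{29}$$

Optimization corresponds to the case where $F$ is a gradient. Let $\bar w=(\bar x,\bar\mu)$ solve (29), let $\mathcal I=\{i\mid g_i(\bar x)=0\}$, and put $G=g'_{\mathcal I}(\bar x)$. The second-order condition is

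$$\langle\Psi'_x(\bar w)u,u\rangle>0\quad\text{for all }u\ne0\text{ with }\langle F(\bar x),u\rangle=0,\ Gu\le0. \tag{30}$$

The multiplier set may be unbounded. Under (30), the natural residual $\sigma(x,\mu)=\|(\Psi(x,\mu),\min\{-g(x),\mu\})\|_2$ satisfies

$$\|x-\bar x\|=O(\sigma(x,\mu))\quad\text{as }(x,\mu)\to\bar w; \tag{31}$$

see [12, Sect. 2].

We identify the active set as in [11], and we stabilize only along the degenerate subspace, following the idea of [16]. Let $w^0=(x^0,\mu^0)$ with $\sigma_0=\sigma(w^0)>0$, and put $\mathcal I_0=\{i\mid g_i(x^0)\ge-\sqrt{\sigma_0}\}$. Let $\Pi_0$ be the spectral projector of $g'_{\mathcal I_0}(x^0)g'_{\mathcal I_0}(x^0)^\top$ for the eigenvalues not larger than $\sigma_0$. Define

$$\Phi_0(x,\nu)=\begin{bmatrix}F(x)+g'_{\mathcal I_0}(x)^\top\nu\\-g_{\mathcal I_0}(x)+\Pi_0(\nu-\mu^0_{\mathcal I_0})\end{bmatrix},\qquad\mathcal J=\begin{bmatrix}\Psi'_x(\bar w)&G^\top\\-G&\Pi\end{bmatrix},$$

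where $\Pi$ is the orthogonal projector onto $\ker G^\top$. Evaluating $\Phi_0$ requires neither $F'$ nor $g''$.

**Theorem 3** *Suppose that (30) holds. Then $\mathcal J$ is nonsingular. Let $L>\|\mathcal J\|$ and $\kappa>L\|\mathcal J^{-1}\|$. There are $r>0$ and a neighborhood of $\bar w$ such that the following holds for every $w^0$ in this neighborhood with $\sigma_0>0$, and every $\delta\in(0,1/2]$. The method of Sect. 2.3, applied to $\Phi_0/L$ from $(x^0,\mu^0_{\mathcal I_0})$, produces primal iterates that satisfy*

$$\|x^k-\bar x\|\le r\left(\frac{C\kappa\ln^7((n+|\mathcal I|)k/\delta)}{k}\right)^{k/2}\quad\text{for all }k\ge1$$

*with probability at least $1-\delta$. Here $C$ is the constant of Theorem 1.*

*Proof* Let $\mathcal J(u,v)=0$. Then $Gu=\Pi v$. These two vectors are orthogonal, so both vanish. It follows that $\langle F(\bar x),u\rangle=-\langle\bar\mu_{\mathcal I},Gu\rangle=0$ and $\langle\Psi'_x(\bar w)u,u\rangle=-\langle v,Gu\rangle=0$. By (30), $u=0$. Then $G^\top v=0$, and so $v=\Pi v=0$.

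By (31), $\mathcal I_0=\mathcal I$ for $w^0$ near $\bar w$. Also by (31), exactly $\dim\ker G^\top$ eigenvalues of $g'_{\mathcal I}(x^0)g'_{\mathcal I}(x^0)^\top$ are $O(\sigma_0^2)$, and the others stay away from zero. Hence $\Pi_0$ has the same rank as $\Pi$, and $\Pi_0\to\Pi$ as $w^0\to\bar w$.

Consequently, $\Pi_0$ maps $\ker G^\top$ bijectively onto the range of $\Pi_0$, with a uniformly bounded inverse. So there is $v\in\ker G^\top$ such that

$$\Pi_0(\bar\mu_{\mathcal I}+v-\mu^0_{\mathcal I})=0,\qquad\|v\|=O(\|\mu^0-\bar\mu\|).$$

The point $\hat w=(\bar x,\bar\mu_{\mathcal I}+v)$ is a zero of $\Phi_0$.

Near $(\bar x,\bar\mu_{\mathcal I})$, the Jacobian $\Phi_0'$ has a Lipschitz constant independent of $w^0$. Furthermore, $\hat w\to(\bar x,\bar\mu_{\mathcal I})$ and $\Phi_0'(\hat w)\to\mathcal J$ as $w^0\to\bar w$. Thus there is $r>0$ such that, for all $w^0$ near $\bar w$, the mapping $\Phi_0/L$ satisfies (A) around $\hat w$ and the starting point lies within $r/2$ of $\hat w$. Theorem 1 now applies. $\square$

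**Remark 2** If $\bar\mu_{\mathcal I}$ has zero entries, the dual limit may have small negative entries. To recover a multiplier, minimize $\|\Psi(x^k,\mu)\|$ over $\mu\ge0$ with $\mu_i=0$ for $i\notin\mathcal I_0$ and $\|\mu-\mu^0\|\le1$. Since $\bar\mu$ is feasible, the optimal value is $O(\|x^k-\bar x\|)$. By Hoffman's error bound, so is the distance from any minimizer to the multiplier set.

## 7 Final remarks

The freedom in the choice of the Bregman function, introduced in [12], can change the evaluation complexity of quasi-Newton methods. With the update (8) and random secant directions, the dimension enters only through logarithms. For $\kappa\ge4$ and $n\ge100(k+1)$, Theorems 1 and 2 determine the best error after $k$ evaluations up to a polylogarithmic factor in the base. They also show that products with the transpose do not improve this rate beyond such a factor, in contrast with the Euclidean situation of [10].

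The results count evaluations in exact arithmetic, and we make no claim of practical efficiency. The constants are large, each round of Procedure D multiplies dense matrices, and the method needs the bounds in (A). The convergence is R-superlinear, since the current point does not move during training. In Theorem 3 the neighborhood also depends on the identification of the active set and of the rank, so it is not claimed to be independent of the dimension.

It remains open to find the correct power of the logarithm in (2), and to decide whether the same rate can be obtained with $O(n^2)$ arithmetic operations per evaluation.
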